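# A Short Proof of Incremental Polynomial Time Mining of Block Preserving Outerplanar Graph Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block preserving outerplanar graph pattern is a connected outerplanar graph in which some bridges are variables and some vertices carry variables. The variables are replaced independently by connected outerplanar graphs. Sasaki, Yamasaki, Shoudai and Uchida stated that the patterns which are frequent in a finite set of connected outerplanar graphs can be enumerated in incremental polynomial time. We give a complete proof from two elementary lemmas: a recurrence for matching, and a way to remove one piece from a frequent pattern. The matching algorithm also detects duplicates, so the enumeration needs neither canonical forms nor a join operation. The recurrence improves their bound for matching by a factor equal to the number of vertices of the pattern.

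**Keywords.** graph mining, outerplanar graph, graph structured pattern, enumeration.

## 1 Introduction

Most molecular graphs are outerplanar, which makes this class a natural setting for graph mining. Sasaki et al. [7] introduced *block preserving outerplanar graph patterns* (*bpo-graph patterns*) to describe what such graphs have in common. A pattern *matches* a graph if its variables can be replaced so as to produce that graph. As in [7], all graphs are connected and no variable label is repeated within a pattern.

The main result of [7] is that the patterns matching a given positive fraction of a finite set of outerplanar graphs can be enumerated in incremental polynomial time. It rests on an $O(n^2N\sqrt d)$ time matching algorithm, where the pattern has $n$ vertices, the graph has $N$ vertices, and $d$ bounds the degrees of the cutpoints of the pattern. The argument encodes blocks as circular lists, transfers substitution and isomorphism to the encoded trees, computes correspondence sets for each root of the pattern, and joins pairs of patterns in Apriori fashion. It uses six lemmas, whose proofs are not included there.

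The goal of this paper is a shorter route, with all proofs given. There are three simplifications.

- We first make the substitution *tight*, so that every piece of the pattern accounts for exactly one branch of the graph. The matching recurrence can then be read off from the definition of substitution, with one root and no encoding of blocks.
- Every frequent pattern with more than one vertex arises from a simpler frequent pattern by one local step. A plain search therefore finds them all.
- Isomorphism of patterns is a special case of matching, so it needs no separate algorithm.

We obtain matching in $O(nN\sqrt d)$ time (Theorem 1) and the enumeration of all frequent bpo-graph patterns in incremental polynomial time (Theorem 2).

One point in [7] needs correction. Its Apriori procedure generates only patterns with a terminal variable at every vertex, although its problem asks for all frequent patterns. Theorem 2 solves the problem as posed. Corollary 1 shows that the Apriori procedure is correct for the patterns of that restricted form.

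The closest related work is the journal paper of Yamasaki et al. [12], which treats more general graph classes and introduces refinement operators for these patterns. Growing a pattern by local steps is their idea in this setting. We have not checked our argument against the full text of [12], so our detailed comparisons are with [7]. Block trees were used for mining by Horváth et al. [4], and for common subgraphs by Droschinsky et al. [2]. Dynamic programming on trees with bipartite matchings goes back to Edmonds and Matula [5]. Treating all roots with one matching and alternating paths is known from subtree problems [1, 5, 8]. The scheme of extending a pattern, testing it and discarding duplicates is also standard; see [11]. We claim no novelty for these ingredients.

Sections 2 and 3 give the definitions. Section 4 treats matching, and Section 5 treats enumeration.

## 2 Graph Patterns

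A *graph* is finite, nonempty, simple and connected, and has labels on its vertices and edges. We write $\lambda(v)$ for the label of a vertex $v$. Labels are compared in constant time. Isomorphisms preserve labels, and also roots when the graphs are rooted. To *glue* two disjoint graphs is to identify a vertex of one with an equally labeled vertex of the other.

**Definition 1 (Graph pattern).** A *graph pattern* consists of labeled vertices, labeled edges and a set of *variables*. A variable is a list of one or two distinct vertices, called its *ports*. A variable with one port is *terminal*. A vertex is *open* if it carries a terminal variable, and *closed* otherwise.

Variables are replaced independently, so we omit their names. An isomorphism of patterns must also preserve the variables, as lists.

**Definition 2 (Substitution).** A *substitution* chooses for each variable an outerplanar graph, together with distinct vertices of it labeled like the ports. It deletes the variable and identifies these vertices with the ports, using disjoint graphs for different variables. The result is an *instance* of the pattern. A pattern *matches* $G$ if $G$ is isomorphic to one of its instances.

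In particular, a terminal variable may be replaced by a single vertex.

## 3 Block Preserving Outerplanar Graph Patterns and Block Trees

A *block* is a maximal biconnected subgraph with at least three vertices. A *bridge* is an edge on no cycle, taken together with its ends. Blocks and bridges are called *pieces*.

**Definition 3 (Bpo-graph pattern).** A graph pattern is a *bpo-graph pattern* if reading each two-port variable as an additional edge gives a connected outerplanar graph in which all these additional edges are bridges. Such variables are called *bridge variables*.

From now on, "pattern" means bpo-graph pattern. The pieces of a pattern are its blocks, its labeled bridges and its bridge variables.

**Definition 4 (Block tree).** The *block tree* $T(G)$ of a graph or pattern $G$ has the vertices and the pieces of $G$ as its nodes. Each piece is adjacent to the vertices it contains.

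We use three standard facts.

**Fact 1.** $T(G)$ is a tree. Gluing two graphs creates no new cycle, so the pieces of the result are the pieces of the two graphs. The result is outerplanar if both graphs are.

**Fact 2.** An outerplanar graph with $N$ vertices has $O(N)$ edges. Its block tree has size $O(N)$ and can be computed in $O(N)$ time [10]. Each of its blocks has exactly one Hamiltonian cycle, which can be found in linear time [6, 9].

**Fact 3** (Hopcroft and Karp [3]). If a bipartite graph has $\nu$ vertices, $e$ edges and at most $d$ vertices on one side, where $d\ge1$, then a maximum matching can be found in $O((\nu+e)\sqrt d)$ time.

Let $C$ be a piece of $G$ containing a vertex $x$. We define two subgraphs, both rooted at $x$.

- $G(x,C)$, the *branch at $x$ through $C$*, is the union of the pieces in the component of $T(G)-x$ that contains $C$.
- $G(C,x)$ consists of $x$ and all the other branches at $x$.

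The ordered pairs $(x,C)$ and $(C,x)$ are called *arcs*. We add a dummy arc $(*,x)$, which lies on no path of $T(G)$, and let $G(*,x)$ be the whole of $G$ rooted at $x$.

## 4 Matching Algorithm for Bpo-Graph Patterns

**Matching Problem**
**Input:** A pattern $p$ with $n$ vertices and an outerplanar graph $G$ with $N$ vertices.
**Problem:** Determine whether $p$ matches $G$.

First make every port of $p$ open. This does not change the instances. Indeed, a new terminal variable can be replaced by a single vertex. Conversely, any graph substituted for it can instead be glued onto the replacement of a bridge variable with that port.

Call a substitution, and the instance it produces, *tight* if in each graph $g$ replacing a bridge variable, each of the two ports lies in only one piece of $g$. Every instance of $p$ can now be obtained tightly: at each port, move the branches of $g$ that miss the other port into the replacement of the terminal variable there.

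Root $T(p)$ at any vertex $r$, and define rooted subpatterns as follows.

- For a vertex $v$, let $p_v$ consist of $v$ and all its descendants, with their terminal variables. Its root is $v$.
- For a piece $P$ with parent $v$, let $p_P$ consist of $P$ and the patterns $p_w$ for the children $w$ of $P$. Its root is $v$, which carries no terminal variable in $p_P$.

Put
$$S(v)=\{(C,x) : G(C,x)\text{ is a tight instance of }p_v\},$$
$$S(P)=\{(x,C) : G(x,C)\text{ is a tight instance of }p_P\},$$
up to rooted isomorphism, where $C=*$ is allowed in $S(v)$. Then $p$ matches $G$ if and only if $S(r)$ contains a dummy arc. The algorithm computes these sets from the leaves up, by the following rules.

**Vertex.** $(C,x)\in S(v)$ if and only if $\lambda(v)=\lambda(x)$ and there is an injection $f$ from the children of $v$ to the pieces at $x$ other than $C$, such that $(x,f(P))\in S(P)$ for every child $P$, and $f$ is onto if $v$ is closed.

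**Block or labeled bridge $P$, with parent $v$.** $(x,C)\in S(P)$ if and only if there is an isomorphism $\varphi:P\to C$ such that $\varphi(v)=x$ and $(C,\varphi(w))\in S(w)$ for every child $w$ of $P$.

**Bridge variable $P$, with parent $v$ and child $w$.** $(x,C)\in S(P)$ if and only if $\lambda(v)=\lambda(x)$ and some path of $T(G)$ begins with the arc $(x,C)$ and ends with an arc of $S(w)$.

**Lemma 1.** *The three rules are correct.*

*Proof.* In a tight instance of $p_P$, the root lies in exactly one piece. This follows from Fact 1 for a block or labeled bridge, and from tightness for a bridge variable.

*Vertex.* A tight instance of $p_v$ is formed by gluing at $v$ one tight instance of $p_P$ for each child $P$ and, if $v$ is open, one arbitrary outerplanar graph. By the observation above, each child contributes exactly one branch at the root. The branches of $G(C,x)$ at its root are the graphs $G(x,C')$ with $C'\ne C$. So $G(C,x)$ has the required form exactly when the root labels agree, the children can be assigned distinct branches that are their tight instances, and no branch is left over unless $v$ is open.

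*Block or labeled bridge.* A tight instance of $p_P$ is $P$ with a tight instance of $p_w$ glued at each child $w$. The graph $G(x,C)$ is $C$ with $G(C,y)$ glued at each vertex $y\ne x$ of $C$. Since $P$ and $C$ are the only pieces at the respective roots, a rooted isomorphism must map $P$ onto $C$, and hence the graph hanging at $w$ onto the graph hanging at the image of $w$. Conversely, such isomorphisms of the parts combine into an isomorphism of the whole.

*Bridge variable.* Suppose that $G(x,C)$ is a tight instance of $p_P$. Then $\lambda(v)=\lambda(x)$, and $G(x,C)$ consists of a graph $g$ containing $x$, with a tight instance $h$ of $p_w$ glued at a vertex $y\neq x$. By tightness, $y$ lies in only one piece $C'$ of $g$. Hence $h=G(C',y)$, so $(C',y)\in S(w)$. The path from $x$ to $y$ in $T(g)\subseteq T(G)$ begins with $(x,C)$ and ends with $(C',y)$.

Conversely, suppose that the labels agree and that a path begins with $(x,C)$ and ends with $(C',y)\in S(w)$. Let $g$ be the union of the pieces of $G(x,C)$ that are not in $G(C',y)$. It is connected and outerplanar, and each of the distinct vertices $x,y$ lies in only one of its pieces. Substituting $g$ for $P$ exhibits $G(x,C)$ as a tight instance of $p_P$. ∎

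Let $d\ge1$ bound the number of pieces at any vertex of $p$. One may take the maximum degree of a cutpoint of $p$, as in [7], or $1$ if there is no cutpoint.

**Theorem 1.** *The Matching Problem can be solved in $O(nN\sqrt d)$ time.*

*Proof.* Store each set as an array indexed by the $O(N)$ arcs. We bound the cost of each rule.

*Vertex.* Fix $v$ with $k\le d$ children, and $x$ lying in $m$ pieces. Form the bipartite graph that joins a child $P$ to a piece $C'$ at $x$ when $(x,C')\in S(P)$. Compute a maximum matching $M$. If $M$ misses a child, no injection exists.

Otherwise, a piece $C$ is missed by some matching covering all children exactly when an $M$-alternating path, possibly of length zero, leads to $C$ from a piece missed by $M$. For one direction, exchange edges along the path. For the other, take the component of $C$ in the symmetric difference of the two matchings. It is a path, and it cannot end at a child, since both matchings cover all children.

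One search therefore settles all $C$, and being onto is only a condition on $k$ and $m$. By Fact 3 the cost is $O((k+1)(m+1)\sqrt d)$. Summed over all $v$ and $x$, this is $O(nN\sqrt d)$.

*Block or labeled bridge.* Only pieces $P,C$ with equal numbers of vertices and of edges need be compared. Write $|P|=|C|$ for the number of vertices. An isomorphism of blocks preserves the Hamiltonian cycle, so each choice of $x=\varphi(v)$ leaves at most two candidates for $\varphi$. For a bridge it leaves one. With the adjacency matrix of $C$, a candidate is checked in $O(|P|)$ time. The pair costs $O(|P||C|)$, including the matrix, and the sum over all pairs is $O(nN)$.

*Bridge variable.* Search backwards from the non-dummy arcs of $S(w)$, passing from an arc $(a,b)$ to all arcs $(c,a)$ with $c\ne b$. This finds exactly the first arcs of the paths that end in $S(w)$. Each node $a$ need be scanned for at most two values of $b$, since all arcs entering $a$ have then been reached. The cost is $O(N)$ per variable. ∎

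**Testing isomorphism.** Turn a pattern $p$ into an outerplanar graph $\hat p$ as follows. Record in each vertex label whether the vertex is open. Replace each bridge variable $(u,v)$ by a path $u,z,v$, using three fixed new labels for $uz$, $z$ and $zv$. Then $p\cong q$ if and only if $\hat p\cong\hat q$. A pattern without variables matches only its isomorphic copies. So Theorem 1, applied to $\hat p$ and $\hat q$, decides isomorphism of patterns.

## 5 Pattern Enumeration Algorithm for Frequent Bpo-Graph Patterns

Let $D$ be a nonempty finite set of outerplanar graphs with $s$ vertices in total, and let $0<t\le1$. A pattern is *frequent* if it matches at least $t|D|$ members of $D$.

**Frequent Bpo-Graph Pattern Problem**
**Input:** $D$ and $t$.
**Output:** All frequent patterns, one from each isomorphism class.

An enumeration runs in *incremental polynomial time* if, after $i$ outputs, it produces the next output or halts within time polynomial in $i$ and the input size.

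A *seed* is a single open vertex whose label occurs in $D$. A *tile* is a pattern with one piece and all vertices open, where the piece is either a copy of a piece of a graph in $D$, or a bridge variable whose ports have labels occurring in $D$. A *successor* of a pattern is obtained by one of two steps:

1. delete one terminal variable;
2. glue one tile at an open vertex, which stays open.

The algorithm is the following.

> Start a list with the frequent seeds, and output them. Go through the list in order. For every successor of the current pattern that is frequent and is not isomorphic to a listed pattern, append it to the list and output it.

For the analysis, call $(P,v)$ an *end piece* of $q$ if $v$ is a vertex of the piece $P$ and no other vertex of $P$ lies in another piece. Let $q-P$ be obtained by removing $P$, except for $v$ and any terminal variable at $v$. Every pattern with more than one vertex has an end piece: root its block tree at any vertex, and take a deepest piece with its parent. The *rank* of a pattern is its number of pieces plus its number of closed vertices.

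**Lemma 2.** *Let $q$ be frequent.*

*(a) $q$ has at most $s$ vertices, its vertex labels occur in $D$, and its blocks and labeled bridges are copies of pieces of graphs in $D$.*

*(b) If $(P,v)$ is an end piece of $q$ and $v$ is open, then $q-P$ is frequent.*

*(c) Unless $q$ is a seed, it is a successor of a frequent pattern of smaller rank.*

*Proof.* (a) Since $t>0$, some $G\in D$ is an instance of $q$. The vertices of $q$ stay distinct in $G$. Moreover, $G$ is assembled by successive gluings from the blocks and labeled bridges of $q$ and the substituted graphs. Apply Fact 1.

(b) In any instance of $q$, the part arising from $P$ and the terminal variables on its vertices is a connected outerplanar graph that meets the rest only in $v$. Substituting this part for the terminal variable at $v$ gives the same graph as an instance of $q-P$.

(c) If $q$ has a closed vertex, make it open. The resulting pattern is frequent, because the new variable can be replaced by a single vertex, and step 1 recovers $q$. Otherwise all vertices are open. As $q$ is not a seed, it has an end piece $(P,v)$. Then $q-P$ is frequent by (b), and $P$ is a tile by (a), so step 2 recovers $q$. In both cases the rank has dropped by one. ∎

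**Theorem 2.** *The algorithm solves the Frequent Bpo-Graph Pattern Problem in incremental polynomial time.*

*Proof.* Only frequent patterns are listed, and no two of them are isomorphic. There are finitely many by Lemma 2(a), so every listed pattern is eventually processed. By Lemma 2(c) and induction on the rank, every frequent pattern is listed up to isomorphism.

There are $O(s^2)$ ways to choose a tile and one of its vertices. A listed pattern thus has $O(s^3)$ successors, each with $O(s)$ vertices. Up to the moment of output number $i+1$, or of halting after $i$ outputs, at most $i$ patterns have been processed. Each of their successors needs $|D|$ matching tests and at most $i$ isomorphism tests. By Section 4, the total time so far, including the tests of the seeds, is at most $(i+1)^2s^{O(1)}$. ∎

This completes the proof of the main result. We finish by showing that Lemma 2 also justifies the Apriori procedure of [7].

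Call a pattern *fully open* if all its vertices are open. In our terms, the procedure computes sets $L_0,L_1,\dots$ until one is empty. The set $L_0$ consists of the frequent seeds, and $L_1$ of the frequent tiles. (It skips two-vertex tiles with an end whose seed is infrequent, which is harmless by Lemma 2(b).)

For $k\ge2$, it takes $p,q\in L_{k-1}$, possibly equal, with end pieces $(P,u)$ and $(Q,v)$ such that $q-Q\cong p-P$. It forms a candidate by gluing a copy of $Q$, with its terminal variables, onto $p$ at the image of $v$. We understand this to include every possible image of $v$, and bridge variables with either order of their ports. The frequent candidates, without duplicates, form $L_k$.

All these patterns are fully open. For example, when $D=\{G\}$, the procedure never outputs the frequent variable-free pattern $G$. So the restriction in the next statement is necessary.

**Corollary 1.** *Up to isomorphism, $L_k$ is the set of frequent fully open patterns with $k$ pieces. For $k\ge2$, it is computed from $L_{k-1}$ in time polynomial in $s$ and $|L_{k-1}|$.*

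*Proof.* The cases $k\le1$ follow from Lemma 2(a). Let $k\ge2$. Every candidate is fully open and has $k$ pieces.

Conversely, let $r$ be frequent and fully open with $k$ pieces, and take an end piece $(P,u)$. Root $T(r)$ at a vertex of $P$ other than $u$. A deepest piece then gives an end piece $(Q,v)$ with $Q\ne P$. By Lemma 2(b) and induction, both $r-Q$ and $r-P$ are in $L_{k-1}$. They have the end pieces $(P,u)$ and $(Q,v)$ respectively, and $(r-Q)-P=(r-P)-Q$. Hence $r$ is a candidate.

There are $O(s^3|L_{k-1}|^2)$ choices of two patterns, two end pieces and a proposed image of $v$. Each choice is checked by one isomorphism test, in which $v$ and its proposed image are marked in their labels. Frequency and duplicates are tested as in Theorem 2. ∎

## 6 Conclusion and Future Works

We have derived the incremental polynomial time enumeration of frequent bpo-graph patterns in connected outerplanar graphs from one recurrence and one removal lemma. The recurrence also gives matching in $O(nN\sqrt d)$ time, and the removal lemma also proves the Apriori procedure of [7] correct for fully open patterns.

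Our algorithm is designed for a short proof. It stores all its outputs and compares each frequent successor with them. Its practical performance, and that of the new matching algorithm, remain to be evaluated.
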